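\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{times}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\re}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\jump}{\mathsf{J}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\av}[1]{\big\langle #1\big\rangle}
\DeclareMathOperator{\RE}{Re}
\DeclareMathOperator{\IM}{Im}
\DeclareMathOperator{\dist}{dist}

\title{A Quantum Speedup for Convex Optimization:\\ Beating Gradient Descent and Cutting Planes in Linear Memory}
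\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a quantum algorithm that minimizes any $1$-Lipschitz convex function on the $d$-dimensional unit ball to accuracy $\alpha$ with $\tO(d^{1/3}/\alpha)$ function evaluations and $\tO(d)$ qubits. A classical algorithm needs $\Omega(\min\{1/\alpha^2,d\})$ first order queries, however much memory it has. The speedup is therefore polynomial throughout the range $d^{-2/3}\ll\alpha\ll d^{-1/3}$. At $\alpha=1/\sqrt d$ it is $\tO(d^{5/6})$ against $\Omega(d)$. To our knowledge this is the first quantum speedup over first order methods for general Lipschitz convex functions. Earlier work had ruled out such a speedup both in very high dimension and at very high accuracy. For a maximum of polynomially many affine functions the bound improves to $\tO(d^{1/6}/\alpha+d^{1/3}/\alpha^{5/6})$. As a consequence, the orthogonal correlated vector game, which Menart, Nikolov and Shamir use to prove memory-query tradeoffs, can be won with $\tO(d^{3/4})$ quantum queries and no stored message.
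\end{abstract}

\section{Introduction}
Let $F$ be an unknown convex $1$-Lipschitz function on the unit ball $\cB(1)\subset\re^d$. We want a point $\widehat w$ with $F(\widehat w)-\min F\le\alpha$, and we care about two resources, oracle calls and memory. When the oracle returns values and subgradients, the classical query complexity is $\tilde\Theta(\min\{1/\alpha^2,d\})$, for randomized as well as deterministic algorithms \cite{NY83,BGP17}. Gradient descent attains the first term with $\tO(d)$ bits. Cutting plane methods attain the second with $\tO(d^2)$ bits.

Woodworth and Srebro \cite{WS19} asked what lies between these two methods. A series of lower bounds shows that a classical algorithm pays in queries for saving memory \cite{MSSV22,BZJ23,CP23,MNS26}. In the most recent one, Menart, Nikolov and Shamir \cite{MNS26} prove that $m$ bits force $\tilde\Omega(d^2/\sqrt m)$ queries at accuracy $d^{-7}$. These proofs all use a barrier $\|Aw\|_\infty$, where $A$ is a random matrix. The marked subspace game of \cite{MNS26} isolates its effect. An algorithm can remember a small part of the kernel of $A$, and reaching any other part costs $\tilde\Omega(d)$ queries.

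We ask whether quantum algorithms face the same limits. So far the evidence has suggested that they do. Quantum gradient estimation turns function values into subgradients \cite{Jor05,CCLW20,AGGW20}, but this only matches the classical first order rates. Garg, Kothari, Netrapalli and Sherif \cite{GKNS21} proved that $\Omega(1/\alpha^2)$ quantum queries are necessary once $d\ge\tilde\Omega(1/\alpha^4)$. Childs \cite{Chi26} and Augustino et al.\ \cite{ACF26} recently proved that $\tilde\Omega(d)$ quantum queries are necessary at high accuracy. Thus each classical method is optimal at its own end of the parameter range. These results leave open the middle of the range, around $\alpha=1/\sqrt d$. This is also the accuracy to which one minimizes the barrier in order to halve the distance to its kernel.

\subsection{Contributions.}
We show that in the middle of the range a quantum algorithm beats both classical methods, and does so with the memory of gradient descent. Our main result (Theorem~\ref{thm:main}) is an algorithm that uses
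\[
\tO\big(d^{1/3}/\alpha\big)\ \text{function evaluations},\qquad \tO(d)\ \text{qubits},\qquad \tO(d)\ \text{gates per evaluation}.
\]
It assumes nothing beyond convexity and the Lipschitz bound. For $\alpha=d^{-a}$ with $1/3<a<2/3$, it makes polynomially fewer queries than every classical algorithm, including those with subgradients and unlimited memory. In particular, the lower bound of \cite{GKNS21} cannot be extended to dimensions polynomially below $1/\alpha^3$, whereas the classical $\Omega(1/\alpha^2)$ bound already holds in dimension $1/\alpha^2$.

For maxima of polynomially many affine functions we obtain $\tO(d^{1/6}/\alpha+d^{1/3}/\alpha^{5/6})$ queries (Theorem~\ref{thm:pl}). This class contains the barrier. We deduce that a quantum algorithm which has stored nothing about $A$ can reach its kernel, at a point well correlated with a given random direction, in $\tO(d^{3/4})$ queries (Corollary~\ref{cor:game}). So the central proposition of \cite{MNS26} is false for quantum players.

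All three results come from one primitive, which we call the \emph{level-tracking flow}. We do not prove that our exponents are optimal. Our algorithm is also slow at the accuracy $d^{-7}$ used in \cite{MNS26}, and whether their final tradeoff holds for quantum algorithms remains open.

\subsection{Comparison to Previous Approaches.}
\paragraph{Overview of previous algorithms.}
Release a unit mass from rest in a convex potential $f$. Its energy is conserved, and after a while a constant fraction of the excess potential energy is kinetic. Stopping the particle at a random time therefore shrinks the optimality gap by a constant factor. Restarted Hamiltonian flows of this kind are a known route to acceleration; see \cite{FW25} and the references there.

To see the cost, rescale the problem so that $f$ is still $1$-Lipschitz, the target error is $E$, and the domain has radius $R=E/\alpha$. The particle has speed about $\sqrt E$, so it needs time $T=R/\sqrt E=\sqrt E/\alpha$. A classical simulation applies the force in kicks of some size $s$. When $f$ is not smooth, each kick can add energy of order $s^2$. Keeping the total below $E$ takes $T^2/E=1/\alpha^2$ kicks, which is the rate of gradient descent.

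Quantum Hamiltonian descent \cite{LHLW23,LZJ25} replaces the particle by a wave function. Quantum dynamics can be simulated to high precision whether or not the potential is smooth, at a cost of roughly the time multiplied by the \emph{range} of the potential \cite{LW18}. That range is large. The closest earlier work to ours is that of Chakrabarti et al.\ \cite{CHW25}, who analyze this approach rigorously and obtain $\tO(d^{3/2}/\alpha^2)$ queries.

\paragraph{Our approach.}
We reduce the range to $O(\log T)$. The algorithm keeps a classical estimate $z$ of the current value of $f$, which we call the level. Where $f$ is within $O(\log T)$ of $z$, it applies the force coherently. Elsewhere it applies the force through unit kicks at random times. A kick is a phase that depends on the value of $f$, so it costs $O(1)$ queries regardless of its range.

These kicks heat the particle just as classical kicks do, and we have no prior bound on the time spent far from the level. We handle this by adding a penalty of about $|f-z|/2$ to the potential. The force is still a positive multiple of $-\nabla f$, which is all that convergence requires. When the particle is far from the level, a measurement resets $z$ and erases the penalty. The energy removed in this way exceeds the energy added by the kicks and by the measurement. Very near the level, kicks and measurements are both negligible. The resulting process does not approximate the Schr\"odinger evolution in the potential $f$, but it satisfies the two inequalities that the convergence proof needs.

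One unit of time now costs $\tO(1)$ queries, so the total is $\tO(\sqrt E/\alpha)$ and we want $E$ to be small. The uncertainty principle sets the limit. A wave packet of width $\sigma$ in each coordinate has kinetic energy about $d/\sigma^2$, and its spread raises $f$ by up to $\sigma\sqrt d$. Balancing these gives $E=d^{2/3}$, and hence $\tO(d^{1/3}/\alpha)$ queries.

\subsection{Additional Related Work.}
Quantum speedups are known for stochastic oracles \cite{SZ23}, where the comparison is with classical stochastic methods. They are also known for special objectives, such as $\max_i\pm w_i$ with unknown signs \cite{GKNS21}, through Belovs' algorithm for group testing \cite{Bel15}. Classical parallel algorithms use fewer than $\min\{1/\alpha^2,d\}$ rounds in a similar range of parameters, but they make many queries per round \cite{BJLLS19}. Memory-query tradeoffs for separation oracles are proved in \cite{Bla24,YB26}.

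Several of our tools are standard. Applying a Hamiltonian through random kicks is due to Campbell \cite{Cam19}, and it was combined with the interaction picture in \cite{RRW22}. Our formula for the energy cost of a measurement is a lattice form of the IMS localization formula \cite{CFKS87}, and Lemma~\ref{lem:virial} is a virial identity. The new ingredient is the moving level and its penalty.

\section{Preliminaries}
\paragraph{Memory constrained quantum optimization.}
The algorithm accesses $F$ through the unitary $|w\rangle|y\rangle\mapsto|w\rangle|y\oplus\tilde F(w)\rangle$. Here $w\in\cB(1)$ has $O(\log(d/\alpha))$ bits per coordinate, and $\tilde F$ is any fixed function with $|\tilde F-F|\le(\alpha/d)^{C}$, for a sufficiently large universal constant $C$. Two calls to a quantum first order oracle simulate this one. Memory is the largest number of qubits and classical bits held at any time, including during the computation between queries. Qubits may be measured and reused.

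\paragraph{Notation.}
Norms are Euclidean for vectors and operator norms for matrices. The notation $\tO$ hides powers of $\log(d/\alpha)$, and $c$ denotes a sufficiently small universal constant.

We work on a lattice $X=x_0+h\ZZ^d$ with $h\le1$. An edge $e$ in direction $i$ is a pair $(x,x')$, where $x'$ is obtained from $x$ by adding $h$ to coordinate $i$. For a function $g$ on $X$, let $D_eg=g(x')-g(x)$. For a unit vector $\psi\in\ell^2(X)$, let
\[
\av{g}=\sum_x g(x)|\psi(x)|^2,\qquad \rho_e=\overline{\psi(x)}\,\psi(x').
\]
By Cauchy-Schwarz, $\sum_e|\rho_e|\le d$. The kinetic energy operator is $(K\psi)(x)=\frac1{2h^2}\sum_{y}(\psi(x)-\psi(y))$, where $y$ runs over the $2d$ neighbors of $x$. It satisfies $\|K\|\le 2d/h^2$, and its quadratic form is
\begin{equation}\label{eq:kinetic}
\cK=\frac1{2h^2}\sum_e|D_e\psi|^2=\frac1{h^2}\Big(d-\sum_e\RE\rho_e\Big).
\end{equation}
Suppose $\ii\dot\psi=(K+V)\psi$ for a real diagonal $V$. Then $\frac{d}{dt}|\psi(x)|^2=-h^{-2}\sum_y\IM(\overline{\psi(x)}\psi(y))$, and so
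\begin{equation}\label{eq:current}
\frac{d}{dt}\av{g}=\frac1{h^2}\sum_e D_eg\,\IM\rho_e .
\end{equation}

\section{Level-Tracking Flow}\label{sec:flow}
Fix a time horizon $T\ge1$ and let $b=\sqrt{8\ee^{16}T}$. Define four functions of a real variable:
\begin{align*}
q(u)&=\frac{\cosh^2u}{b^2+\cosh^2u}, & U(u)&=u+\tfrac12\ln\cosh u,\\
V(u)&=\int_0^u(1-q(s))\,U'(s)\,ds, & W(u)&=\int_0^uq(s)\,U'(s)\,ds .
\end{align*}
They will be evaluated at $u=f(x)-z$. The total potential is $U=V+W$, and $U'\in[\frac12,\frac32]$. The weight $q$ switches from nearly $0$ to nearly $1$ around $|u|=\ln b$. It splits $U$ into a bounded part $V$, which is applied coherently, and a remainder $W$, which is applied by kicks.

The measurement has the outcome $\bot$, meaning that the level is kept, and one outcome for each integer $j$. Let $\chi(s)=\cos(\pi s/2)$ for $|s|\le1$ and $\chi(s)=0$ otherwise. When the level is $z$, set
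\begin{equation}\label{eq:kraus}
M_\bot(v)=\sqrt{1-q(v-z)},\qquad M_j(v)=\sqrt{q(v-z)}\;\chi(v-j)\quad(j\in\ZZ).
\end{equation}
Since $\sum_j\chi(v-j)^2=1$, the vector $M(v)=(M_\omega(v))_\omega$ has norm one. Multiplication by the functions $M_\omega(f(x))$ is therefore a valid quantum measurement. Algorithm~\ref{alg:flow} puts these pieces together.

\begin{algorithm}[t]
\caption{\textit{Level-Tracking Flow}}\label{alg:flow}
\begin{algorithmic}[1]
\REQUIRE function $f$, point $x_0$, integer $z_0$ with $|z_0-f(x_0)|\le1$, horizon $T$, width $\sigma$, spacing $h$ with $\sigma/h\in\{2,4,8,\dots\}$
\STATE Set $z=z_0$ and $\psi=\psi_0$, the unit vector with $\psi_0(x)\propto\prod_{i=1}^d\chi\big((x_i-x_{0,i})/\sigma\big)$
\STATE Draw $\tau\in[0,T]$ with density $2(T-\tau)/T^2$, and start an independent Poisson clock of rate $1$
\STATE Until time $\tau$, evolve $\psi$ under the Hamiltonian $K+V(f-z)$, pausing as follows
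\FOR{each tick of the clock}
\STATE Multiply $\psi$ by $\ee^{-\ii W(f-z)}$
\STATE Apply the measurement \eqref{eq:kraus}. If the outcome is an integer $j$, set $z=j$
\ENDFOR
\STATE At time $\tau$, measure the position and return the result $\hat x$
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:flow}
Let $f:\re^d\to\re$ be convex and $1$-Lipschitz, with a $\Lambda$-Lipschitz gradient for some $\Lambda\ge1$. Let $x^*$ be a minimizer and $f^*=f(x^*)$. Suppose $1\le E\le R$ and
\[
\|x_0-x^*\|\le R,\qquad \sigma\sqrt d\le R,\qquad d/\sigma^2\le E,\qquad \av{|f-f(x_0)|}\le E\ \text{ in the state }\psi_0 .
\]
If $T=R/\sqrt E$ and $h\le c/(\Lambda dR^3)$, then the output of Algorithm~\ref{alg:flow} satisfies
\[
\EE f(\hat x)-f^*\le\tfrac45\big(f(x_0)-f^*\big)+5E .
\]
\end{proposition}

The constant $\Lambda$ affects only the lattice spacing, so it will enter the cost only through a logarithm. This lets us treat a nonsmooth objective as a slightly inaccurate evaluation of a smooth one.

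\subsection{Proof of Proposition~\ref{prop:flow}}
\paragraph{Proof preliminaries.}
Let the process run on all of $[0,T]$. Besides the kinetic energy $\cK$, we follow the total energy $\cE$, the moment of inertia $\cI$, and its rate of change $\cA$:
\[
\cE=\cK+\av{f-f^*+\tfrac12\ln\cosh(f-z)},\qquad \cI=\tfrac12\av{\|x-x^*\|^2},\qquad \cA=\frac1h\sum_ey_e\IM\rho_e .
\]
Here $y_e=x_i+h/2-x_i^*$ for an edge $e=(x,x')$ in direction $i$. For any of these quantities $\Phi$, let $\dot\Phi$ be its derivative between ticks. Let $\jump\Phi$ be its change at a tick, averaged over the measurement outcome. The clock has rate one, so
\begin{equation}\label{eq:dynkin}
\frac{d}{dt}\EE\,\Phi=\EE\big[\dot\Phi+\jump\Phi\big].
\end{equation}
All of these expectations are finite. Indeed, $\psi_0$ has finite support, $K$ is bounded on every polynomially weighted $\ell^2(X)$, and the other operations are diagonal. Thus every moment of the position is bounded on $[0,T]$. The same follows for the level, which is only ever reset to within $1$ of $f(x)$.

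Averaged over outcomes, a tick does not change the distribution of the position. Hence $\jump\cI=0$, and \eqref{eq:current} gives $\frac{d}{dt}\EE\,\cI=\EE\,\cA$.

\paragraph{Controlling the energy.}
The main lemma says that the process produces almost no heat, whatever its state.

\begin{lemma}\label{lem:energy}
For every state and level, $\dot\cE+\jump\cE\le\frac1{2T}+O(\Lambda dh)$.
\end{lemma}

The proof is in Appendix~\ref{app:energy}. Between ticks, $\cE$ changes only because $W$ is missing from the Hamiltonian, and the first order effect of the kicks cancels this change. The second order effects of the kick and the measurement add at most $\frac{25}8\av{q}$. Resetting the level removes at least $\frac12\av{q\,(\ln\cosh u-\ln\cosh1)}$. The net change can be positive only where $|u|=O(1)$, and there $q=O(1/T)$.

\paragraph{Using convexity.}
The second lemma says that the force pulls the particle towards $x^*$. The level affects the force only through the factor $U'\ge\frac12$. The proof is in Appendix~\ref{app:virial}.

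\begin{lemma}\label{lem:virial}
For every state and level, $|\cA|\le2\sqrt{\cI\cK}$ and
\[
\dot\cA+\jump\cA\le2\cK-\tfrac12\av{f-f^*}+O\big(\Lambda h\,(d+\cI+\cK)\big).
\]
\end{lemma}

\paragraph{Concluding the proof.}
\begin{proof}[Proof of Proposition~\ref{prop:flow}]
Let $\Delta=f(x_0)-f^*\le R$. Each factor of $\psi_0$ is the lowest eigenvector of the second difference operator on $[-\sigma,\sigma]$ with zero boundary values. So initially
$\cK=d\,(1-\cos\frac{\pi h}{2\sigma})/h^2\le\pi^2E/8$. Since $\ln\cosh u\le|u|$, the initial energy satisfies
\[
\cE_0\le\tfrac{\pi^2}8E+\Delta+E+\tfrac12(E+1)\le\Delta+\tfrac{13}4E .
\]
The state $\psi_0$ is real and symmetric about $x_0$. Hence $\cA_0=0$ and $\cI_0\le\frac12(R^2+\sigma^2d)\le R^2$.

Write $I(t)=\EE\,\cI$ and $G(t)=\EE\av{f-f^*}$ for the values at time $t$. As $T\le R$, the bound on $h$ makes the right side of Lemma~\ref{lem:energy} at most $1/T$. By \eqref{eq:dynkin} and $\ln\cosh\ge0$,
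\begin{equation}\label{eq:budget}
\EE\,\cK+G(t)\le\cE_0+1\qquad\text{for all }t\in[0,T].
\end{equation}
The first part of Lemma~\ref{lem:virial} now gives $I'\le2\sqrt{I(\cE_0+1)}$. Thus $\sqrt{I(t)}\le R+T\sqrt{\cE_0+1}$, and $I(t)=O(R^3)$. The error term in Lemma~\ref{lem:virial} therefore has expectation at most $1$. Combining that lemma with \eqref{eq:budget},
\[
I''(t)\le2\,\EE\,\cK-\tfrac12G(t)+1\le2\cE_0+3-\tfrac52G(t).
\]
We integrate this against the density $2(T-t)/T^2$ of $\tau$. Since $I'(0)=0$, the left side gives $2(I(T)-I(0))/T^2\ge-2E$. The integral of $G$ is $\EE f(\hat x)-f^*$. Therefore
\[
\EE f(\hat x)-f^*\le\tfrac25\,(2\cE_0+3+2E)\le\tfrac45\Delta+5E.\qedhere
\]
\end{proof}

\section{Upper Bound for Lipschitz Functions}\label{sec:main}
\begin{theorem}\label{thm:main}
Let $\alpha\in(0,1/2]$. There is a quantum algorithm which, for every convex $1$-Lipschitz $F:\cB(1)\to\re$, returns $\widehat w\in\cB(1)$ satisfying $F(\widehat w)-\min F\le\alpha$ with probability at least $2/3$. It makes $\tO(d^{1/3}/\alpha)$ queries, applies $\tO(d^{4/3}/\alpha)$ other gates, and uses $\tO(d)$ memory.
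\end{theorem}

The failure probability drops to any $\delta$ if we repeat $O(\log(1/\delta))$ times with accuracy $\alpha/2$ and keep the point with the smallest oracle value. To prove the theorem, we extend $F$ to all of $\re^d$, rescale it, and restart Algorithm~\ref{alg:flow} logarithmically many times. We keep the width of the wave packet as a parameter, because Section~\ref{sec:pl} will use a wider one.

\subsection{Proof of Theorem~\ref{thm:main}}
\paragraph{Removing the constraint.}
By subtracting the oracle's value at the origin, which at most doubles its error, we may assume $F(0)=0$. For $v\in\re^d$ let $s(v)=\max\{1,\|v\|\}$ and
\[
\bar F(v)=s(v)\,F\big(v/s(v)\big)+2\,(s(v)-1).
\]
One evaluation of $F$ gives one evaluation of $\bar F$. By Lemma~\ref{lem:extension}, $\bar F$ is a convex $3$-Lipschitz extension of $F$, and
\begin{equation}\label{eq:ext}
\bar F(v)\ge F(v/s(v))+s(v)-1 .
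\end{equation}

\paragraph{Implementing the flow.}
The next lemma turns Algorithm~\ref{alg:flow} into a circuit. It is proved in Appendix~\ref{app:implement}.

\begin{lemma}\label{lem:implement}
Let $f$ be $1$-Lipschitz and $\delta\in(0,1/2)$. Suppose we can reversibly evaluate a function $\tilde f$ with $|\tilde f-f|\le\delta/T$ at all lattice points within $\ell_\infty$ distance $O(dT/h+\sigma+\log(1/\delta))$ of $x_0$. Then the output of Algorithm~\ref{alg:flow} can be sampled to total variation error $O(\delta)$ with $\tO(T)$ evaluations, $\tO(dT)$ other gates and $\tO(d)$ memory. Here $\tO$ hides powers of $\log\big(dT(1+\sigma+|z_0|)/(h\delta)\big)$.
\end{lemma}

\paragraph{Restarting the flow.}
Let $\frac{\alpha}{3\sqrt d}\le r\le\min\{\alpha,\frac1{\sqrt d}\}$. Call $r$ \emph{admissible} if
\[
\EE\,\big|\bar F(w+r\xi)-F(w)\big|\le\alpha
\]
for every $w\in\cB(1)$ and every random $\xi\in[-1,1]^d$ with independent symmetric coordinates.

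\begin{lemma}\label{lem:restart}
Given an admissible $r$, one can find an $O(\alpha)$-suboptimal point with probability at least $2/3$, using $\tO(d^{1/6}\alpha^{-2/3}r^{-1/3})$ queries, $\tO(d)$ gates per query and $\tO(d)$ memory.
\end{lemma}
\begin{proof}
Set
\[
\ell=\Big(\frac{\alpha r^2}{d}\Big)^{1/3},\qquad E=\frac\alpha\ell,\qquad \sigma=\frac r\ell,\qquad R=\frac4\ell,\qquad T=\frac R{\sqrt E}=\frac{4\,d^{1/6}}{\alpha^{2/3}r^{1/3}} .
\]
Then $d/\sigma^2=E$. The upper bounds on $r$ give $1\le E\le R$ and $\sigma\sqrt d\le R$. Let $N=\lceil5\ln(4/\alpha)\rceil$, $\delta=c/N$ and $\eta=\delta/(2T)$.

The rescaled function $f_0(x)=\bar F(\ell x)/(3\ell)$ is convex and $1$-Lipschitz. For the analysis only, let $f(x)=\EE f_0(x+\eta\zeta/\sqrt d)$ with $\zeta$ a standard Gaussian vector. This function is convex and $1$-Lipschitz, its gradient is $\Lambda$-Lipschitz for $\Lambda=\sqrt d/\eta$, and $f_0\le f\le f_0+\eta$. By \eqref{eq:ext} we have $\bar F(v)\ge\|v\|-2$, so $f$ has a minimizer $x^*$. Moreover $f_0(x^*)\le f(0)\le\eta$, which gives $\|x^*\|\le3/\ell$. Take the largest spacing $h$ allowed by Algorithm~\ref{alg:flow} and Proposition~\ref{prop:flow}.

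All these parameters and their reciprocals are bounded by a polynomial in $d/\alpha$, and so is the radius of the region in Lemma~\ref{lem:implement}. For $C$ large enough, $O(1)$ queries and $\tO(d)$ gates therefore compute a function $\tilde f$ with $|\tilde f-f_0|\le\eta$ on that region. It satisfies $|\tilde f-f|\le\delta/T$.

We first analyze an ideal procedure. Start from $w_0=0$. Given $w_k$, run Algorithm~\ref{alg:flow} on $f$ from $x_0=w_k/\ell$, with $z_0$ the integer nearest to $\tilde f(x_0)$. Put $v=\ell\hat x$, and let $w_{k+1}\in\cB(1)$ be a rounding of $v/s(v)$ with error at most $\ell$.

Proposition~\ref{prop:flow} applies to each run. We have $\|x_0-x^*\|\le R$. In the state $\psi_0$, the point $\ell x$ is distributed as $w_k+r\xi$ with $\xi$ as in the definition of admissibility, so $\av{|f-f(x_0)|}\le\frac{\alpha}{3\ell}+\eta\le E$. By \eqref{eq:ext} we also have $f(w_{k+1}/\ell)\le f(\hat x)+1+\eta$. The gaps $\Delta_k=\EE f(w_k/\ell)-f^*$ thus satisfy
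\[
\Delta_0\le R,\qquad \Delta_{k+1}\le\tfrac45\Delta_k+7E .
\]
It follows that $\Delta_N\le(4/5)^NR+35E\le36E$, and so
\[
\EE F(w_N)-\min F\le3\ell\,(\Delta_N+\eta)\le111\,\alpha .
\]
By Markov's inequality, $w_N$ is $1110\alpha$-suboptimal with probability at least $9/10$.

Now implement each run by Lemma~\ref{lem:implement}. This changes the distribution of $w_N$ by $O(N\delta)\le1/10$ in total variation. It uses $\tO(NT)$ queries, and only $w_k$ and a counter are kept between runs.
\end{proof}

\paragraph{Finishing the proof of Theorem~\ref{thm:main}.}
Since $\bar F$ is $3$-Lipschitz and $\|\xi\|\le\sqrt d$, the value $r=\alpha/(3\sqrt d)$ is always admissible. For this value, $d^{1/6}\alpha^{-2/3}r^{-1/3}=O(d^{1/3}/\alpha)$. The theorem follows from Lemma~\ref{lem:restart} after dividing $\alpha$ by a constant.\qed

\section{Upper Bound for Piecewise Linear Functions}\label{sec:pl}
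A function with few pieces changes little under a random perturbation, so it tolerates a wider wave packet.

\begin{theorem}\label{thm:pl}
Suppose $F(w)=\max_{j\le n}\{\ip{a_j}{w}+t_j\}$ with $\|a_j\|\le1$, where only $n$ is known.\ Then the guarantee of Theorem~\ref{thm:main} can be achieved with
\[
\tO\Big(\frac{(d\ln 2n)^{1/6}}{\alpha}+\frac{d^{1/3}}{\alpha^{5/6}}\Big)
\]
queries, $\tO(d)$ gates per query and $\tO(d)$ memory.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:pl}}
Assume again that $F(0)=0$, and discard the pieces that are nowhere maximal on $\cB(1)$. The remaining offsets satisfy $-2\le t_j\le0$, and
\[
\bar F(v)=\max_j\big\{\ip{a_j}{v}+t_j+(t_j+2)(s(v)-1)\big\}.
\]
Let $v=w+r\xi$ with $w\in\cB(1)$. Then $2(s(v)-1)\le s(v)^2-1\le2r|\ip w\xi|+r^2d$, and hence
\[
|\bar F(v)-F(w)|\le r\max_j|\ip{a_j}\xi|+2r|\ip w\xi|+r^2d .
\]
By Hoeffding's lemma, each of these inner products is subgaussian with parameter $1$. The right side therefore has expectation at most $r\sqrt{2\ln2n}+2r+r^2d$. This is at most $\alpha$ for
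\[
r=\min\Big\{\frac{\alpha}{8\sqrt{\ln 2n}},\ \sqrt{\frac{\alpha}{2d}}\Big\}.
\]
If $r\ge\alpha/(3\sqrt d)$, then $r$ is admissible, and Lemma~\ref{lem:restart} gives the claim after dividing $\alpha$ by a constant. Otherwise the claim already follows from Theorem~\ref{thm:main}.\qed

\subsection{Application to the Orthogonal Correlated Vector Game}
Let $A\in\re^{d/2\times d}$ have independent uniformly random unit rows, and let $x$ be an independent uniformly random unit vector. In the game of \cite{CP23,MNS26}, a player stores a message about $A$ and then receives $x$. It may then make queries that return the row of $A$ best aligned with a chosen vector. We consider the goal of producing a vector $u\ne0$ with
\begin{equation}\label{eq:win}
\|Au\|_\infty\le\frac{\|u\|}{2d^{4.5}}\qquad\text{and}\qquad\ip ux\ge\frac{\|u\|}2 .
\end{equation}
By \cite[Section 3]{MNS26}, a classical player needs $\Omega(d/\log d)$ queries to do this with constant probability, even with a message of $d^2/(64\log d)$ bits. Note that two queries, at $w$ and $-w$, determine $\|Aw\|_\infty$.

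\begin{corollary}\label{cor:game}
For large $d$, a quantum player with no message achieves \eqref{eq:win} with probability at least $2/3$, using $\tO(d^{3/4})$ evaluations of $\|Aw\|_\infty$ and $\tO(d)$ memory.
\end{corollary}
\begin{proof}
With probability $1-\ee^{-\Omega(d)}$, every singular value of $A$ is at least $1/4$, and the projection of $x$ onto $\ker A$ has norm at least $0.7$. These are standard estimates for Gaussian matrices and random projections \cite{Ver18}. On this event, $\dist(w,\ker A)\le3\sqrt d\,\|Aw\|_\infty$ for all $w$.

First minimize $300\sqrt d\,\|Aw\|_\infty-\ip xw$ over $\cB(1)$ to additive error $0.1$. The minimum is at most $-0.7$, so the result $w_0$ satisfies $\ip x{w_0}\ge0.6$ and $\dist(w_0,\ker A)\le0.01$.

Let $r_k=0.01\cdot2^{-k}$, and suppose $\dist(w_k,\ker A)\le r_k$. Minimize $\|Aw\|_\infty$ over the ball of radius $r_k$ around $w_k$, to additive error $r_k/(6\sqrt d)$. The minimum is zero, so the result $w_{k+1}$ is within $r_{k+1}$ of $\ker A$. The iterates move by at most $0.02$ in total. After $O(\log d)$ steps, $u=w_k$ satisfies \eqref{eq:win}.

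After rescaling, each of these problems is an instance of Theorem~\ref{thm:pl} with $n=d$ and $\alpha=\Theta(1/\sqrt d)$. Each costs $\tO(d^{3/4})$ queries, including the repetitions that reduce its failure probability to $1/d$.
\end{proof}

\appendix
\section{Supplementary Lemmas}

\begin{lemma}\label{lem:extension}
If $F$ is convex and $1$-Lipschitz on $\cB(1)$ and $F(0)=0$, then $\bar F$ is convex and $3$-Lipschitz and satisfies \eqref{eq:ext}.
\end{lemma}
\begin{proof}
The function $H(v,s)=sF(v/s)+2(s-1)$ is jointly convex on the set $\{s\ge s(v)\}$, as it is a perspective plus an affine function. It is $1$-Lipschitz in $v$. Let $s'\ge s$. Convexity and $F(0)=0$ give $s'F(v/s')\le sF(v/s)$. The Lipschitz bound gives
\[
s'F(v/s')-sF(v/s)=(s'-s)F(v/s')+s\big(F(v/s')-F(v/s)\big)\ge-2(s'-s).
\]
So $H$ is nondecreasing and $2$-Lipschitz in $s$. Hence $\bar F(v)=\min_{s\ge s(v)}H(v,s)$ is convex. It is $3$-Lipschitz because $s(v)$ is $1$-Lipschitz. Finally, \eqref{eq:ext} follows from $F\ge-1$.
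\end{proof}

The next lemma is the interaction picture method of Low and Wiebe \cite{LW18}. We include a proof to make the memory bound visible.

\begin{lemma}\label{lem:interaction}
Let $K$ and $V$ be Hermitian matrices with $\|V\|\le\beta$, where $\beta\ge1$. Put $Z=\ee^{\ii\arccos(V/\beta)}$ and $\lambda=\log((2+\|K\|+\beta t)/\delta)$. Then $\ee^{-\ii t(K+V)}$ can be implemented to error $\delta$ with $O((1+\beta t)\lambda)$ controlled applications of $Z^{\pm1}$ and of $\ee^{\pm\ii sK}$, where $s$ is held in a register. The remaining cost is $(1+\beta t)\lambda^{O(1)}$ gates and $\lambda^{O(1)}$ ancillas.
\end{lemma}
\begin{proof}
We use the following result of \cite{BCCKS15}. Suppose a unitary is within $\delta'$ of $2\sum_jp_jQ_j$, where $p$ is a probability vector and the $Q_j$ are unitary. Then it can be implemented to error $O(\delta')$ with $O(1)$ uses of $\sum_j|j\rangle\langle j|\otimes Q_j$, of a circuit preparing $\sum_j\sqrt{p_j}\,|j\rangle$, and of their inverses.

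Split $[0,t]$ into $O(1+\beta t)$ segments of length $t'\le(\ln2)/\beta$. Since $V=\frac\beta2(Z+Z^{-1})$, the Dyson series for one segment is
\[
\ee^{-\ii t'(K+V)}=\sum_{k\ge0}\frac{(\beta t')^k}{k!}\;\EE\Big[(-\ii)^k\,\ee^{-\ii(t'-s_k)K}Z^{\pm1}\ee^{-\ii(s_k-s_{k-1})K}\cdots Z^{\pm1}\ee^{-\ii s_1K}\Big].
\]
The expectation is over $k$ independent signs and $k$ independent uniform times in $[0,t']$, listed in increasing order. Truncating at $k=O(\lambda)$ and rounding the times to $O(\lambda)$ bits causes error at most $c\delta/(1+\beta t)$. What remains is a nonnegative combination of unitaries with total weight at most $2$. Adding equal weights on $I$ and $-I$ makes the total exactly $2$. An index $j$ consists of $k$, the signs and the unsorted times. It has $O(\lambda^2)$ bits, and preparing it and sorting a copy of the times take $\lambda^{O(1)}$ gates. The ancillas are reset after each segment.
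\end{proof}

\section{Supplement to Section~\ref{sec:flow}}
We first record the properties of the scalar functions.

\begin{lemma}\label{lem:scalar}
We have $|q'|\le1$, $|U''|\le\frac12$, $0\le V'\le\frac32$ and $0\le W'\le\frac32q$. Also $|V|\le\frac32(\ln(2b)+\frac12)$. The map $v\mapsto M(v)$ is continuous and piecewise smooth, with $\|M'(v)\|^2\le4q(v-z)$.
\end{lemma}
\begin{proof}
The bounds on $U''$, $V'$ and $W'$ follow from $U'=1+\frac12\tanh u$. Integrating $1-q(u)\le\min\{1,4b^2\ee^{-2|u|}\}$ gives the bound on $V$.

Write $q=\sin^2\theta$, where $\tan\theta=(\cosh u)/b$. Then $|\theta'|=\cos^2\theta\,|\sinh u|/b\le\sin\theta$, and so $|q'|\le1$. The unit vector $(\chi(v-j))_{j}$ moves with speed $\pi/2$, and its velocity is orthogonal to it. Hence $\|M'\|^2=\theta'^2+\frac{\pi^2}4q\le4q$.
\end{proof}

Fix a state $\psi$ and a level $z$. We regard $u=f-z$, the functions $q,U,V,W$ of $u$, and the vector $M(f)$ as functions on the lattice. For an edge $e=(x,x')$ let
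\[
a_e=D_eW,\qquad m_e=\ip{M(x)}{M(x')}=1-\tfrac12\|D_eM\|^2 .
\]
Averaging a quadratic form over measurement outcomes amounts to summing it over the unnormalized vectors $M_\omega\ee^{-\ii W}\psi$. On average, a tick therefore replaces
\begin{equation}\label{eq:tick}
\rho_e\quad\text{by}\quad m_e\,\ee^{-\ii a_e}\rho_e .
\end{equation}
Since $|D_ef|\le h$, Lemma~\ref{lem:scalar} gives $|a_e|\le\frac32h$ and $\|D_eM\|\le2h$. Consequently
\begin{equation}\label{eq:taylor}
m_e\sin a_e=a_e+O(h^3),\qquad 0\le1-m_e\cos a_e\le\tfrac12\|D_eM\|^2+\tfrac12a_e^2=O(h^2).
\end{equation}

\subsection{Proof of Lemma~\ref{lem:energy}}\label{app:energy}
We can write $\cE=\cK+\av V+\av W+z-f^*$. Between ticks $\cK+\av V$ is conserved, so \eqref{eq:current} gives
\begin{equation}\label{eq:drift}
\dot\cE=\frac1{h^2}\sum_ea_e\IM\rho_e .
\end{equation}
By \eqref{eq:kinetic} and \eqref{eq:tick}, the change in kinetic energy at a tick is
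\begin{equation}\label{eq:jumpK}
\jump\cK=\frac1{h^2}\sum_e(1-m_e\cos a_e)\RE\rho_e-\frac1{h^2}\sum_em_e\sin a_e\,\IM\rho_e .
\end{equation}
By \eqref{eq:taylor} and $\sum_e|\rho_e|\le d$, the second term cancels \eqref{eq:drift} up to an error $O(dh)$.

For the first term, let $e$ have direction $i$ and let $y$ be either of its endpoints. The weight $q$ is at most $q(y)+h$ on the interval between $u(x)$ and $u(x')$. Also $(D_ef)^2=h^2\,\partial_if(y)^2+O(\Lambda h^3)$. Lemma~\ref{lem:scalar} and \eqref{eq:taylor} thus give
\[
1-m_e\cos a_e\le\tfrac12\big(4+\tfrac94\big)(q(y)+h)(D_ef)^2\le\tfrac{25}8\,q(y)\,h^2\,\partial_if(y)^2+O(\Lambda h^3).
\]
Now use $\RE\rho_e\le\frac12(|\psi(x)|^2+|\psi(x')|^2)$. Every point lies on two edges in each direction, and $\|\nabla f\|\le1$. So the first term of \eqref{eq:jumpK} is at most $\frac{25}8\av q+O(\Lambda dh)$.

It remains to account for the potential part of $\cE$. A tick preserves the distribution of the position, and hence $\av{f}$. At position $x$ the level is reset with probability $q(x)$, and the new level $j$ satisfies $|f(x)-j|\le1$. So the potential part changes by at most $\frac12\av{q\,(\ln\cosh1-\ln\cosh u)}$. Since $\frac{25}8+\frac12\ln\cosh1<4$, we obtain
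\[
\dot\cE+\jump\cE\le\av{q\,\big(4-\tfrac12\ln\cosh u\big)}+O(\Lambda dh).
\]
The function being averaged is nonpositive where $\cosh u\ge\ee^8$. Elsewhere $q\le\ee^{16}/b^2$, so the function is at most $4\ee^{16}/b^2=1/(2T)$.\qed

\subsection{Proof of Lemma~\ref{lem:virial}}\label{app:virial}
Let $Y_i$ be multiplication by $x_i-x_i^*$, and let $S_i$ be the shift with $(S_i\psi)(x)=\psi(x')$ for each edge $(x,x')$ in direction $i$. The operator
\[
P_i=\ii\,[K,Y_i]=\frac{S_i-S_i^{-1}}{2\ii h}
\]
commutes with $K$. Up to a phase, $P_i\psi$ is the average of the forward and backward difference quotients of $\psi$, so $\sum_i\|P_i\psi\|^2\le2\cK$. By \eqref{eq:current},
$\cA=\dot\cI=\sum_i\RE\ip{Y_i\psi}{P_i\psi}$. Cauchy-Schwarz now gives $|\cA|\le2\sqrt{\cI\cK}$.

Three terms contribute to $\dot\cA+\jump\cA$. The kinetic part of the Hamiltonian contributes $\sum_i\|P_i\psi\|^2\le2\cK$. The potential $V$ changes $\rho_e$ at rate $-\ii(D_eV)\rho_e$, so it contributes $-\frac1h\sum_ey_e\,D_eV\,\RE\rho_e$. By \eqref{eq:tick} and \eqref{eq:taylor}, a tick contributes
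\begin{align*}
\jump\cA&=\frac1h\sum_ey_e\big((m_e\cos a_e-1)\IM\rho_e-m_e\sin a_e\,\RE\rho_e\big)\\
&=-\frac1h\sum_ey_e\,D_eW\,\RE\rho_e+O(h)\sum_e|y_e\rho_e| .
\end{align*}
For $e=(x,x')$ in direction $i$ we have $D_eV+D_eW=D_eU=h\,U'(u(x))\,\partial_if(x)+O(\Lambda h^2)$. Therefore
\begin{equation}\label{eq:vir}
\dot\cA+\jump\cA\le2\cK-\sum_ey_e\,U'(u(x))\,\partial_if(x)\,\RE\rho_e+O(\Lambda h)\sum_e|y_e\rho_e| .
\end{equation}

Let $Q=\big(\sum_ey_e^2|\psi(x)|^2\big)^{1/2}\le\sqrt{2\cI}+\sqrt d$. By Cauchy-Schwarz and \eqref{eq:kinetic},
\[
\sum_e|y_e\rho_e|\le Q\sqrt d,\qquad \sum_e|y_e|\,\big|\rho_e-|\psi(x)|^2\big|=\sum_e|y_e|\,|\psi(x)|\,|D_e\psi|\le Qh\sqrt{2\cK}.
\]
In the main sum of \eqref{eq:vir} we replace $\RE\rho_e$ by $|\psi(x)|^2$, and then $y_e$ by $x_i-x_i^*$. These two replacements and the last term of \eqref{eq:vir} cost $O(\Lambda h(d+\cI+\cK))$ in total. The sum becomes
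\[
\sum_x|\psi(x)|^2\,U'(u(x))\,\ip{\nabla f(x)}{x-x^*}.
\]
By convexity, $\ip{\nabla f(x)}{x-x^*}\ge f(x)-f^*\ge0$. Since $U'\ge\frac12$, the sum is at least $\frac12\av{f-f^*}$.\qed

\section{Supplement to Section~\ref{sec:main}}
\subsection{Proof of Lemma~\ref{lem:implement}}\label{app:implement}
Fix $\tau$ and the tick times. For the error analysis, treat the level as a register, and write each tick as an isometry that records the old level and the outcome in fresh registers. A run is then a product of isometries, so errors in the factors add up.

\paragraph{Truncating the lattice.}
Only $K$ moves the particle, and it does so by one edge at a time. Expand the whole run as a Dyson series in $K$. The term of order $k$ has norm at most $(\|K\|T)^k/k!$, and it is supported within $k$ edges of the support of $\psi_0$. For $L=\lceil2\ee\|K\|T+\log_2(1/\delta)\rceil$, the terms with $k>L$ have total norm at most $2^{-L}\le\delta$.

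Replace $X$ by a periodic grid centered at $x_0$, whose number of points per axis is the least power of two above $2(L+\sigma/h)+2$. The terms with $k\le L$ are unchanged, and the others obey the same bound. The error is at most $2\delta$. The grid lies in the region named in the lemma, and a position on it takes $\tO(d)$ qubits.

\paragraph{Using approximate values.}
By Lemma~\ref{lem:scalar}, $V$, $W$ and $M$ are $2$-Lipschitz functions of the value of $f$. Replacing $f$ by $\tilde f$ therefore changes the Hamiltonian, and the isometry of each tick, by $O(\delta/T)$ in norm. The run lasts at most $T$, and the expected number of ticks is at most $T$. Averaged over the clock, the error is $O(\delta)$.

\paragraph{Building the circuit.}
We sample the waiting times of the clock one at a time. We abort after $O(T+\log(1/\delta))$ ticks, which happens with probability at most $\delta$. Times and angles are computed to logarithmically many bits, so that all rounding errors together are $O(\delta)$. The substitution $p=\tanh s$ gives
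\[
V(u)=\int_0^{\tanh u}\frac{b^2(1+p/2)}{1+b^2(1-p^2)}\,dp .
\]
Thus $V$ and $W=U-V$ are elementary functions, and they can be evaluated with $\tO(1)$ gates.

Each factor of $\psi_0$ is supported on $2\sigma/h$ consecutive points. There it equals a linear phase times the sum of two Fourier modes, so a quantum Fourier transform prepares it with $\tO(1)$ gates.

At a tick we compute $v=\tilde f(x)$, apply the phase $\ee^{-\ii W(v-z)}$, and prepare $\sum_\omega M_\omega(v)|\omega\rangle$ in an ancilla. Only the outcomes $\bot$, $\lfloor v\rfloor$ and $\lfloor v\rfloor+1$ occur, so two rotations and an addition suffice. We then uncompute $v$, measure $\omega$, update the classical level and reset the ancilla. This takes two evaluations.

Between ticks we use Lemma~\ref{lem:interaction} with error $\delta$ divided by the maximum number of intervals. Lemma~\ref{lem:scalar} allows $\beta=O(\log 2T)$. The diagonal unitary $Z$ costs two evaluations. On the periodic grid, $K$ is diagonalized by a Fourier transform in each coordinate and has explicit eigenvalues, so $\ee^{\pm\ii sK}$ costs $\tO(d)$ gates and no evaluations. There are $\tO(T)$ intervals, of total length at most $T$. The whole run therefore uses $\tO(T)$ evaluations, $\tO(dT)$ other gates and $\tO(d)$ memory.\qed

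\end{document}
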